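# $l_\infty$-Approximation via Translated Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a nonempty subset of $\mathbb R^p$ that is invariant under adding the same constant to all coordinates. Chepoi and Fichet (2000) proved that the $l_\infty$-approximation problem in $K$ is equivalent to its two one-sided versions and that, for join-closed $K$, its greatest solution is a translate of the subdominant. We obtain the whole theorem from one observation: the sublevel sets of the three problems are translates of one another. Order intervals also give short proofs of their results on subdominants and best approximations among tree metrics with fixed nonnegative distances to a base-point, including the approximation factor 3.

## 1. INTRODUCTION

To approximate a vector $u$ by a set $K\subseteq\mathbb R^p$ in the $l_\infty$-norm is to find an element of $K$ whose largest deviation from $u$ is as small as possible. For many sets $K$ there is a simple rule. Take the greatest element of $K$ below $u$, called the subdominant, and raise it by half of its error.

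Rules of this type are classical in isotonic regression (Ubhaya, 1974) and in max-plus algebra (Cuninghame-Green, 1979). In numerical taxonomy, Farach, Kannan, and Warnow (1995) fitted ultrametrics by means of a sandwich problem, which asks for an element of $K$ between two given vectors. Agarwala, Bafna, Farach, Paterson, and Thorup (1999) derived from their work a 3-approximation algorithm for tree metrics. Chepoi and Fichet (2000) simplified both algorithms through a general theorem, their Proposition 1 and Corollary 1, which relates approximation from below, from above, and without restriction.

The known proofs of this theorem proceed by matching estimates. Chepoi and Fichet make two constructions, each shifting a vector by an amount that depends on that vector, and bound the two resulting errors. They then return to these bounds to compare the minimizers, and reach the third problem by duality. The shortest published proof we know is that of Bernstein (2017, Lemma 5.4). It covers the subdominant rule for one data vector, is stated for Bergman fans, and consists of an upper bound and two arguments by contradiction.

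In this note we replace these steps by a single identity between sets, from which the optimal errors, all the solutions, and the greatest solution are read off together (Section 2). The ingredients are old. Diagonal shifts occur in all the proofs just mentioned, and treating an error bound as a sandwich goes back at least to Farach *et al.* (1995). Testing a sandwich with the subdominant is Corollary 3 of Chepoi and Fichet; see Baaj (2023) for a related method in max-min algebra. Our contribution is to translate the whole sandwich, after which no error remains to be estimated. The earlier proofs were already short, so the saving here is modest in length. It is larger for tree metrics, which we treat in Section 3. The only result used without proof is the classical spanning tree algorithm, and it is needed only for running times.

## 2. GENERAL RESULTS

For $x,y\in\mathbb R^p$ write $x\prec y$ if $x_i\le y_i$ for all $i$, and put $[x,y]=\{z: x\prec z\prec y\}$. For a real number $c$, the vector $x+c$ has coordinates $x_i+c$. The norm is $\|x\|=\max_i|x_i|$, so the closed ball of radius $t$ about $x$ is $[x-t,x+t]$.

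Call a nonempty set $K\subseteq\mathbb R^p$ *invariant* if $K+c=K$ for every real $c$. The *subdominant* $u_*$ of $u$ is the greatest element of $\{y\in K:y\prec u\}$, when there is one. The set $K$ is *join-closed* if it contains the coordinatewise supremum of each of its nonempty subsets that is bounded above. If $K$ is invariant and join-closed, then $\{y\in K:y\prec u\}$ is nonempty and contains its supremum, so every $u$ has a subdominant.

Given $u\prec v$, consider three problems:

- $(P')$ minimize $\|v-y\|$ over all $y\in K$ with $y\prec u$;
- $(P)$ minimize $\max\{\|u-y\|,\|v-y\|\}$ over all $y\in K$;
- $(P'')$ minimize $\|u-y\|$ over all $y\in K$ with $v\prec y$.

The *optimal error* of a problem is its infimum, and a *solution* is an admissible vector attaining it. When $u=v$, the optimal error of $(P)$ is the distance $\delta(u,K)$ from $u$ to $K$, and the solutions are the *best approximations* of $u$.

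**PROPOSITION 1** (Chepoi and Fichet, 2000). *Let $K$ be invariant, let $u\prec v$, and let $\varepsilon$ be the optimal error of $(P)$.*

(i) *Both $(P')$ and $(P'')$ have optimal error $2\varepsilon$. A vector $y$ solves $(P)$ if and only if $y-\varepsilon$ solves $(P')$, and if and only if $y+\varepsilon$ solves $(P'')$.*

(ii) *If $u_*$ exists, in particular if $K$ is join-closed, then $\varepsilon=\frac12\|v-u_*\|$, the greatest solution of $(P)$ is $u_*+\varepsilon$, and $u_*+2\varepsilon$ solves $(P'')$.*

*Proof.* Let $t\ge0$. Since $u\prec v$, the admissible vectors with error at most $2t$ in $(P')$, at most $t$ in $(P)$, and at most $2t$ in $(P'')$ form, respectively, the sets

$$K\cap[v-2t,\;u],\qquad K\cap[v-t,\;u+t],\qquad K\cap[v,\;u+2t].\tag{1}$$

Adding $t$ maps each of these sets onto the next. Hence they are nonempty for the same values of $t$, and at $t=\varepsilon$ they are the three sets of solutions. This is (i). If $u_*$ exists, the first set is nonempty exactly when $v-2t\prec u_*$, that is, when $2t\ge\|v-u_*\|$, and its greatest element is then $u_*$. This gives (ii). ∎

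Part (i) does not assume that solutions exist, since the three sets may all be empty at $t=\varepsilon$. Taking $u=v$ in (ii) gives the rule from the Introduction.

**COROLLARY 1.** *If $K$ is invariant and join-closed, then $\delta(u,K)=\frac12\|u-u_*\|$, and $u_*+\delta(u,K)$ is the greatest best approximation of $u$ in $K$.*

**Example 1** (isotonic regression; cf. Ubhaya, 1974). Let $K$ consist of the nondecreasing functions on a finite poset, and let $u(x)$ and $v(x)$ be the smallest and largest observations at $x$. Then $u_*(x)=\min_{y\ge x}u(y)$. Therefore $\varepsilon=\frac12\max_{x\le y}(v(x)-u(y))$, and $u_*+\varepsilon$ is the greatest optimal fit.

## 3. TREES AND ULTRAMETRICS

Let $X$ have $n\ge3$ elements, and let $\mathscr D$ be the space of real functions on the two-element subsets of $X$. A *metric* is a nonnegative member of $\mathscr D$ satisfying the triangle inequalities. For $Y\subseteq X$, let $\mathscr U(Y)$ be the set of real functions $g$ on the pairs of $Y$ such that

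$$g(x,y)\le\max\{g(x,z),g(y,z)\}\tag{2}$$

for distinct $x,y,z\in Y$. Its nonnegative members are the *ultrametrics*. Let $\mathscr T$ be the set of $h\in\mathscr D$ such that

$$h(x,y)+h(z,w)\le\max\{h(x,z)+h(y,w),\;h(x,w)+h(y,z)\}\tag{3}$$

for distinct $x,y,z,w$. The metrics in $\mathscr T$ are the *tree metrics*, and they form the set $\mathscr T^m$.

Condition (2) is preserved by adding a constant and by taking suprema. Thus Corollary 1 solves the approximation problem in $\mathscr U(Y)$. For nonnegative data the answer is an ultrametric, because $0\in\mathscr U(Y)$ then lies below the subdominant. The value of the subdominant of $g$ at $x,y$ is the largest weight on the path from $x$ to $y$ in a minimum spanning tree for $g$, and all these values can be found in $O(n^2)$ time (Gower and Ross, 1969).

We turn to trees. Fix a base-point $a$, put $X_a=X\setminus\{a\}$, and let $r:X\to\mathbb R$ satisfy $r(a)=0$. Denote by $\mathscr D_{a,r}$, $\mathscr T_{a,r}$, and $\mathscr T^m_{a,r}$ the sets of those $h$ in $\mathscr D$, $\mathscr T$, and $\mathscr T^m$ for which $h(a,x)=r(x)$ on $X_a$. We regard such functions as vectors indexed by the pairs of $X_a$; in particular, constants are added only on these pairs. The symbol $\wedge$ denotes the coordinatewise minimum. Define

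$$\ell(x,y)=|r(x)-r(y)|,\qquad s(x,y)=r(x)+r(y).$$

For $r\ge0$ these are the distances obtained by placing $X$ on a half-line starting at $a$ and on a star centered at $a$.

The two equalities in the next lemma are known. The first is the transform of Farris, Kluge, and Eckardt (1970), in the generality of Leclerc (1995), and we include the standard argument for it. The second is part of Lemma 2 of Chepoi and Fichet (2000); see also Agarwala *et al.* (1999). What shortens the later proofs is the use of $\ell$ as a *member* of $\mathscr T_{a,r}$, in addition to its role as a lower bound.

**LEMMA 1.** (i) *For every $r$, $\ \mathscr T_{a,r}=s+\mathscr U(X_a)$.*

(ii) *If $r\ge0$, then $\mathscr T^m_{a,r}=\mathscr T_{a,r}\cap[\ell,s]$, and $\ell$ belongs to this set.*

*Proof.* (i) For $s$, the three sums in (3) are equal. Hence $h\in\mathscr D_{a,r}$ satisfies (3) if and only if $g=h-s$ does. Since $g$ vanishes on the pairs containing $a$, condition (3) for $g$ on the quadruples containing $a$ is exactly (2) on $X_a$. It remains to see that (2) implies (3) within $X_a$. By symmetry, let $g(x,z)$ be the least of the four values on the right of (3). Then (2) gives $g(x,y)\le g(y,z)$ and $g(z,w)\le g(x,w)$, and we add these inequalities.

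(ii) The relation $\ell\prec h\prec s$ expresses the triangle inequalities on the triples containing $a$, and it makes $h$ nonnegative. If $h\in\mathscr T_{a,r}$ satisfies it, then (3) with $w=a$ yields the remaining triangle inequalities:

$$h(x,y)\le\max\{h(x,z)+\ell(y,z),\;\ell(x,z)+h(y,z)\}\le h(x,z)+h(y,z).$$

Finally, $(\ell-s)(x,y)=\max\{-2r(x),-2r(y)\}$ is nonpositive and satisfies (2). ∎

By (i), the set $\mathscr T_{a,r}$ is invariant and join-closed. It is also closed under $h\mapsto h\wedge s$, since $g\mapsto g\wedge0$ preserves (2). In particular, every $d\in\mathscr D_{a,r}$ has a subdominant in $\mathscr T_{a,r}$. From now on $d_*$ denotes this subdominant; it equals $s$ plus the subdominant of $d-s$ in $\mathscr U(X_a)$.

**PROPOSITION 2** (Chepoi and Fichet, 2000). *Let $r\ge0$. A function $d\in\mathscr D_{a,r}$ has a subdominant in $\mathscr T^m_{a,r}$ if and only if $\ell\prec d$. This subdominant is $d_*\wedge s$, and it equals $d_*$ when $d$ is a metric.*

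*Proof.* Every member of $\mathscr T^m_{a,r}$ below $d$ lies in $[\ell,\,d_*\wedge s]$, so there is none unless $\ell\prec d$. If $\ell\prec d$, then $\ell\prec d_*$ because $\ell\in\mathscr T_{a,r}$. Hence $d_*\wedge s\in\mathscr T^m_{a,r}$ by Lemma 1. If $d$ is a metric, then $d_*\prec d\prec s$. ∎

For a metric $d$, the function $d_*$ is Gromov's approximating tree; see Cornect and Martínez-Pedroza (2024). We next find the best approximations, again by looking at sublevel sets. No triangle inequality is required of $d$. The maximum of a vector means its largest coordinate.

**PROPOSITION 3.** *Let $d\in\mathscr D_{a,r}$, and put*

$$\varepsilon=\tfrac12\|d-d_*\|,\qquad \eta=\max\{\varepsilon,\ \max(\ell-d),\ \max(d-s)\}.$$

(i) *The greatest best approximation of $d$ in $\mathscr T_{a,r}$ is $d_*+\varepsilon$. Its error is $\varepsilon$, and $\varepsilon\le3\,\delta(d,\mathscr T)$.*

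(ii) *If $r\ge0$, the greatest best approximation of $d$ in $\mathscr T^m_{a,r}$ is $(d_*+\eta)\wedge s$. Its error is $\eta$, and $\eta\le3\,\delta(d,\mathscr T^m)$.*

*Both approximations can be computed in $O(n^2)$ time.*

*Proof.* Corollary 1 gives the approximation and its error in (i). For (ii), note that the subdominant of $d+t$ in $\mathscr T_{a,r}$ is $d_*+t$. By Lemma 1 and Proposition 2, the set $\mathscr T^m_{a,r}\cap[d-t,d+t]$ is nonempty exactly when

$$\ell\prec d+t\qquad\text{and}\qquad d-t\prec(d_*+t)\wedge s,$$

and its greatest element is then $(d_*+t)\wedge s$. Together these conditions say that $t\ge\eta$.

For the factor 3, take any $h\in\mathscr T$ and put $\tau=\|d-h\|$, the norm being taken over all pairs of $X$. Form $\ell'$ and $s'$ from $r'(x)=h(a,x)$. They differ from $\ell$ and $s$ by at most $2\tau$. By Lemma 1(i), applied to $r'$ and then to $r$, the function $h-s'+s$ belongs to $\mathscr T_{a,r}$. It is within $3\tau$ of $d$, so $\varepsilon\le3\tau$. If $h$ is a metric, then also $\ell'\prec h\prec s'$. This gives $\ell-3\tau\prec d\prec s+3\tau$, and so $\eta\le3\tau$. Taking infima over $h$ proves both bounds.

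The computation consists of one subdominant in $\mathscr U(X_a)$ and a bounded number of passes over the pairs. ∎

The factor 3 and the quadratic running time are due to Agarwala *et al.* (1999), whose reduction moves the labeled points inside an optimal tree. Gronau and Moran (2007) gave a simple version of the algorithm using distances to least common ancestors. Truncation as a means of enforcing the metric constraints occurs in Chepoi and Fichet (2000) and in Cohen-Addad, Das, Kipouridis, Parotsidis, and Thorup (2021).

*Remark.* Part (i) contains Corollary 5 of Chepoi and Fichet. To recover their Corollary 7, suppose that $r\ge0$ and $\ell\prec d$. For every $t$ with $\varepsilon\le t\le\eta$, the function $(d_*+t)\wedge s$ belongs to $\mathscr T^m_{a,r}$ by Proposition 2 and lies in $[d-\eta,d+\eta]$. It is therefore a best approximation. Their solution is the case

$$t=\tfrac12\|d-(d_*\wedge s)\|=\max\{\varepsilon,\ \tfrac12\max(d-s)\}.$$

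When $d$ is a metric, this value coincides with both $\varepsilon$ and $\eta$.

## REFERENCES

Agarwala, R., Bafna, V., Farach, M., Paterson, M., & Thorup, M. (1999). On the approximability of numerical taxonomy (fitting distances by tree metrics). *SIAM Journal on Computing*, **28**, 1073–1085. Preliminary version, with B. Narayanan, in SODA 1996.

Baaj, I. (2023). Max-min learning of approximate weight matrices from fuzzy data. arXiv:2301.06141.

Bernstein, D. I. (2017). L-infinity optimization to Bergman fans of matroids with an application to phylogenetics. arXiv:1702.05141.

Chepoi, V., & Fichet, B. (2000). $l_\infty$-Approximation via subdominants. *Journal of Mathematical Psychology*, **44**, 600–616.

Cohen-Addad, V., Das, D., Kipouridis, E., Parotsidis, N., & Thorup, M. (2021). Fitting distances by tree metrics minimizing the total error within a constant factor. In *Proceedings of the 62nd IEEE Symposium on Foundations of Computer Science* (pp. 468–479).

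Cornect, A., & Martínez-Pedroza, E. (2024). Gromov's approximating tree and the all-pairs bottleneck paths problem. arXiv:2408.05338.

Cuninghame-Green, R. A. (1979). *Minimax algebra*. Berlin: Springer-Verlag.

Farach, M., Kannan, S., & Warnow, T. (1995). A robust model for finding optimal evolutionary trees. *Algorithmica*, **13**, 155–179.

Farris, J. S., Kluge, A. G., & Eckardt, M. J. (1970). A numerical approach to phylogenetic systematics. *Systematic Zoology*, **19**, 172–189.

Gower, J. C., & Ross, G. J. S. (1969). Minimum spanning trees and single linkage cluster analysis. *Applied Statistics*, **18**, 54–64.

Gronau, I., & Moran, S. (2007). Neighbor joining algorithms for inferring phylogenies via LCA distances. *Journal of Computational Biology*, **14**, 1–15.

Leclerc, B. (1995). Minimum spanning trees for tree metrics: Abridgements and adjustments. *Journal of Classification*, **12**, 207–241.

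Ubhaya, V. A. (1974). Isotone optimization, I, II. *Journal of Approximation Theory*, **12**, 146–159, 315–331.
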